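# Schrödinger Bridges in Inner-Product Gromov–Wasserstein Geometry: Exact Solutions Beyond Gaussians

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shrivastava et al. (2026) introduced the dynamical Schrödinger bridge in inner-product Gromov–Wasserstein geometry (IGW-SB) and solved it for centered Gaussian endpoints. We solve it for centered elliptical endpoints with a common generator, in every dimension, for all covariances and at every noise level. We also solve it for arbitrary endpoints on the line, and for arbitrary isotropic endpoints above an explicit, dimension-free noise threshold. Only finite entropy and finite second moments are assumed. In each case the problem reduces exactly to a static one, and an optimal bridge is an explicit function of one classical entropic transport plan and $d$ scalars. For elliptical endpoints, the Gaussian eigenvalue formula holds with $\varepsilon^2$ replaced by $\chi_i\varepsilon^2$ on the $i$-th axis, where $\chi_i>1$ unless the generator is Gaussian. Finally, we show that the reduction can fail when the generators differ.

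**Keywords:** Gromov–Wasserstein, Schrödinger Bridges, Elliptical Distributions, Entropic Optimal Transport

## 1. Introduction

The inner-product Gromov–Wasserstein (IGW) distance compares probability measures through the inner products between their points, and so ignores rotations. Zhang et al. (2025) identified its metric tensor and proved a Benamou–Brenier formula for the associated intrinsic distance. Shrivastava et al. (2026) added the Fisher information of this tensor to the kinetic action, which defines IGW-SB. Their Theorem 4 solves the problem for centered Gaussians. If $a_i$ and $b_i$ are the ordered endpoint eigenvalues, an optimal bridge is Gaussian with eigenvalues given by
$$\lambda_i(t)^2=(1-t)^2a_i^2+t^2b_i^2+2t(1-t)\sqrt{a_i^2b_i^2+\varepsilon^2/4}.\tag{1}$$

Their proof replaces a curve by the Gaussian curve with the same second moments. For other endpoints this gives only a lower bound. The shape of the distribution must then evolve too, at a cost that depends on the unknown covariance curve. We solve this coupled problem for three nonparametric classes of endpoints. Our contributions are as follows.

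1. We prove a lower bound on the action for arbitrary endpoints, in terms of a static coupling and $d$ scalar clocks.
2. We solve IGW-SB for centered elliptical endpoints with a common generator. Examples are Student $t$ laws with more than two degrees of freedom and uniform laws on ellipsoids. The Gaussian generator recovers (1). Every other generator makes every eigenvalue strictly larger at all interior times.
3. We solve IGW-SB for all endpoints when $d=1$, including non-centered Gaussians. In any dimension, we solve it for all endpoints with second moments $aI$ and $bI$, provided $\varepsilon\ge\frac52ab$.
4. We show that the common-generator assumption cannot be removed from the elliptical result.

**Organization.** Section 2 discusses earlier work, and Section 3 sets up the dynamical and static problems. Section 4 states the results, and Section 5 lists what remains open. Appendix A collects cited facts, Appendices B and C contain the proofs, and Appendix D gives the counterexample.

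## 2. Related Work

**Gromov–Wasserstein geometry.** We use the metric tensor of Zhang et al. (2025). Karumanchi et al. (2026) represent the IGW gradient flow of relative entropy by a linear SDE. Our first step separates moments from shape by a moving square root of the second-moment matrix. We take this idea from the covariance-modulated transport of Burger et al. (2023), which extends Carlen and Gangbo (2003). In their problem the two parts interact only through a terminal rotation. Here the covariance weights the shape action at all times.

**Schrödinger bridges.** A classical bridge mixes reference bridges over an entropic plan (Léonard, 2014). The reference bridges that arise here belong to a quadratic potential, as in Teter et al. (2024). The correlation function in (4) is that of a stationary Gaussian reciprocal process (Jamison, 1970). Conforti and Tamanini (2019) study how the entropic cost depends on the time horizon. We need a concavity property in several horizons at once, which we prove by the complex interpolation method of Stein (1956).

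**Closed-form expressions.** Gaussian solutions are known for the Wasserstein bridge (Bunne et al., 2023), and for static IGW under centering assumptions (Le et al., 2022; Dandapanthula et al., 2025). Gelbrich (1990) extended the Gaussian $\mathcal W_2$ formula, unchanged, to elliptical laws with a common generator. Ansari and Rüschendorf (2026) treat different generators and note that the extra cost is Schur-concave. For IGW-SB, the only earlier exact solution we know is (1).

## 3. Setup and Preliminaries

**Notation.** Matrix norms are Frobenius norms. We write
$$\Sigma_\rho=\int xx^\top d\rho,\qquad \mathcal H(\rho)=\int\log\rho\,d\rho,\qquad J(\rho)=\int\nabla\log\rho\,\nabla\log\rho^\top d\rho,$$
and $\Delta(\rho)=\mathrm{KL}(\rho\,\|\,\mathcal N(0,\Sigma_\rho))$. A *whitening* of $\rho$ is a measure $\eta=(G^{-1})_\#\rho$ with $GG^\top=\Sigma_\rho$. It satisfies $\Delta(\rho)=\mathcal H(\eta)+\frac d2\log(2\pi e)$.

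The mutual information of a coupling $\gamma\in\Pi(\eta,\eta')$ is $\mathrm{MI}(\gamma)=\mathrm{KL}(\gamma\,\|\,\eta\otimes\eta')$. The *entropic plan with weights* $\beta\in(0,\infty)^d$ is the minimizer of $\mathrm{MI}(\gamma)-\sum_i\beta_i\int z_iz_i'\,d\gamma$ over $\Pi(\eta,\eta')$. We write $\tau\prec T$ if $\tau$ is majorized by $T$, that is, if $\tau$ is a convex combination of permutations of $T$.

Throughout, $\varepsilon>0$, and $\mu,\nu\in\mathcal P_2(\mathbb R^d)$ have finite entropy. The eigenvalues of $\Sigma_\mu$ and $\Sigma_\nu$ are $a_1\le\dots\le a_d$ and $b_1\le\dots\le b_d$. They form the diagonal matrices $\Lambda_\mu$ and $\Lambda_\nu$.

### 3.1. The dynamical problem

A pair $(\rho_t,v_t)_{t\in[0,1]}$ is *admissible* if it is a weakly continuous solution of $\partial_t\rho+\nabla\cdot(\rho v)=0$ in $\mathcal P_2(\mathbb R^d)$, with $\int_0^1\!\int|v_t|^2d\rho_t\,dt<\infty$ and every $\Sigma_{\rho_t}$ positive definite. The IGW kinetic energy and Fisher information are (Shrivastava et al., 2026, Appendix B.1)
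$$g_\rho(v,v)=2\int\langle v,\Sigma_\rho v\rangle\,d\rho+2\operatorname{tr}(A^2),\qquad A=\int v(x)x^\top d\rho,$$
$$\mathcal I_{\rm IGW}(\rho)=\tfrac12\operatorname{tr}\big(\Sigma_\rho^{-1}J(\rho)\big)-\tfrac14\operatorname{tr}\Sigma_\rho^{-2}\ \ge 0.$$
The latter is $+\infty$ when the classical Fisher information is infinite. The action is
$$\mathcal A(\rho,v)=\int_0^1\big[g_{\rho_t}(v_t,v_t)+\varepsilon^2\mathcal I_{\rm IGW}(\rho_t)\big]dt.$$
The cost $\mathrm{SB}_{{\rm IGW},\varepsilon}(\mu,\nu)$ is its infimum over admissible pairs from $\mu$ to $\nu$ or to $I^-_\#\nu$, where $I^-$ is a fixed reflection.

### 3.2. The static problem

We need two scalar functions. Given $a,b,\tau>0$, there is a unique $\kappa>-1$ for which
$$\lambda(t)=\big((1-t)^2a^2+t^2b^2+2t(1-t)ab\kappa\big)^{1/2}\tag{2}$$
satisfies $\int_0^1\lambda^{-2}dt=\tau$. Explicitly, $ab\tau=\operatorname{arcosh}\kappa/\sqrt{\kappa^2-1}$, continued analytically to $\kappa\le1$. Set
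$$R_{a,b}(\tau)=a^2+b^2-2ab\kappa+a^2b^2(\kappa^2-1)\tau.\tag{3}$$

Next, let $n_w(s)=\sinh(\sqrt w\,s)/\sqrt w$, continued analytically to $w\le0$. Primes on $n_w$ denote derivatives in $s$. For $\tau>0$ and $c\in[0,1]$, there is a unique $w>-\pi^2/\tau^2$ with
$$n_w'(\tau)-\tfrac\varepsilon2n_w(\tau)=c.\tag{4}$$
With this $w$, set
$$\begin{gathered}V(\tau,c)=2\varepsilon\log\big(\varepsilon n_w(\tau)\big)-\big(2w+\tfrac{\varepsilon^2}4\big)\tau,\\ \beta=\frac1{\varepsilon n_w(\tau)},\qquad \chi=1+8\beta\big(c-\beta(1-c^2)\big).\end{gathered}\tag{5}$$
Lemmas 9 and 10 justify these definitions.

**Definition 1 (Aligned coupling).** Choose orthogonal matrices with $\Sigma_\mu=Q_\mu\Lambda_\mu Q_\mu^\top$ and $\Sigma_\nu=Q_\nu\Lambda_\nu Q_\nu^\top$. Put $\eta_\mu=(\Lambda_\mu^{-1/2}Q_\mu^\top)_\#\mu$, and define $\eta_\nu$ likewise. An *aligned coupling* is such a choice together with $\gamma\in\Pi(\eta_\mu,\eta_\nu)$ such that $\int z'z^\top d\gamma=\operatorname{diag}(c_1,\dots,c_d)$ with all $c_i\ge0$.

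For an aligned coupling and a vector of *clocks* $\tau\in(0,\infty)^d$, define
$$\mathcal F(\tau,\gamma)=2\varepsilon\big(\Delta(\mu)+\Delta(\nu)\big)+4\varepsilon\,\mathrm{MI}(\gamma)+\sum_{i=1}^d\big[R_{a_i,b_i}(\tau_i)+V(\tau_i,c_i)\big].\tag{6}$$

### 3.3. The curve associated with a static pair

Given $(\tau,\gamma)$, let $\lambda_i,\kappa_i,w_i,\beta_i,\chi_i$ be the quantities above for $(a_i,b_i,\tau_i,c_i)$. Write $n_i=n_{w_i}$, $\Lambda_t=\operatorname{diag}(\lambda_i(t))$ and $s_i=s_i(t)=\int_0^t\lambda_i^{-2}$. Let $Q_t$ be any smooth path in $O(d)$ from $Q_\mu$ to whichever of $Q_\nu$ and $I^-Q_\nu$ has the same determinant. Draw $(Z,Z')\sim\gamma$ and an independent $\xi\sim\mathcal N(0,I)$, and set
$$Z_{t,i}=\frac{n_i(\tau_i-s_i)Z_i+n_i(s_i)Z_i'}{n_i(\tau_i)}+\sqrt{\frac{\varepsilon\,n_i(s_i)\,n_i(\tau_i-s_i)}{n_i(\tau_i)}}\;\xi_i,\tag{7}$$
$$X_t=Q_t\Lambda_t^{1/2}Z_t,\qquad\rho_t=\mathrm{Law}(X_t),\qquad v_t(x)=\mathbb E[\dot X_t\mid X_t=x].\tag{8}$$

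## 4. Exact Solution for Non-Gaussian IGW Schrödinger Bridges

**Theorem 2 (Exact IGW Schrödinger bridge).** *Assume one of the following.*

- **(E)** *$\mu=(\Sigma_\mu^{1/2})_\#\zeta$ and $\nu=(\Sigma_\nu^{1/2})_\#\zeta$ for an $O(d)$-invariant law $\zeta$, called the generator.*
- **(L)** *$d=1$.*
- **(I)** *$\Sigma_\mu=aI$, $\Sigma_\nu=bI$ and $\varepsilon\ge\frac52ab$.*

*Then*
$$\mathrm{SB}_{{\rm IGW},\varepsilon}(\mu,\nu)=\min_{\tau,\gamma}\mathcal F(\tau,\gamma),$$
*and every minimizer $(\tau,\gamma)$ has the following properties.*

1. *The curve (8) is an optimal bridge.*
2. *The coupling $\gamma$ is the entropic plan between $\eta_\mu$ and $\eta_\nu$ with weights $\beta$.*
3. *The second moment of the bridge is $Q_t\Lambda_tQ_t^\top$, where*
$$\lambda_i(t)^2=(1-t)^2a_i^2+t^2b_i^2\pm2t(1-t)\sqrt{a_i^2b_i^2+\chi_i\,\varepsilon^2/4}.\tag{9}$$
*The sign is that of $\kappa_i$, and it is $+$ in cases (E) and (I).*
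4. *In case (E), all $\chi_i=1$ if $\zeta$ is Gaussian, and all $\chi_i>1$ otherwise.*

*Conversely, the ordered eigenvalues of $\Sigma_{\rho_t}$ along any optimal bridge are given by (9) for some minimizer of $\mathcal F$.*

**Remark 3.** If $\zeta$ is Gaussian, then $\gamma$ is Gaussian and $Z_t\sim\mathcal N(0,I)$, so we recover Theorem 4 of Shrivastava et al. (2026). In general, the solution is explicit up to $d$ scalars and the entropic plan they determine. As for the classical bridge, this plan need not have an elementary formula.

**Corollary 4 (Non-centered Gaussians on the line).** *Let $\mu=\mathcal N(p\sqrt a,\,a(1-p^2))$ and $\nu=\mathcal N(q\sqrt b,\,b(1-q^2))$ with $p,q\in[0,1)$. Up to reflections, this is any pair of nondegenerate Gaussians on $\mathbb R$. With $k=\sqrt{(1-p^2)(1-q^2)}$,*
$$\mathrm{SB}_{{\rm IGW},\varepsilon}(\mu,\nu)=\min_{\tau>0,\ 0\le\varrho<1}\Big\{R_{a,b}(\tau)+V(\tau,pq+k\varrho)-2\varepsilon\log\big(k(1-\varrho^2)\big)\Big\}.$$
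*An optimal bridge is $\mathcal N(m_t,\lambda(t)-m_t^2)$, where $m_t=\sqrt{\lambda(t)}\,\big(p\,n_w(\tau-s)+q\,n_w(s)\big)/n_w(\tau)$.*

**Proof Outline.** Theorem 5 bounds the action of every curve by an expression like (6), except that the eigenvalues and the coupling run on different clocks. Lemma 6 realizes (6) by a curve. It remains to show that different clocks give no advantage. This is automatic in case (L), follows from a convex minorant of $R_{a,b}$ in case (I), and follows from Theorem 7 in case (E).

**Theorem 5 (Action lower bound for arbitrary endpoints).** *Let $(\rho,v)$ be an admissible pair of finite action from $\mu$ to $\nu$ or $I^-_\#\nu$. Let $\lambda_1(t)\le\dots\le\lambda_d(t)$ be the eigenvalues of $\Sigma_{\rho_t}$, and put $T_i=\int_0^1\lambda_i^{-2}dt$. There are $\tau\prec T$ and a coupling $\gamma$ of whitenings of $\mu$ and $\nu$, whose cross-moment matrix has singular values $c_i$, such that*
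$$\mathcal A(\rho,v)\ge2\varepsilon\big(\Delta(\mu)+\Delta(\nu)\big)+4\varepsilon\,\mathrm{MI}(\gamma)+\sum_i\Big[\int_0^1\dot\lambda_i^2\,dt+V(\tau_i,c_i)\Big].\tag{10}$$

**Proof.** See Appendix B.1. ∎

**Lemma 6 (Realization).** *For arbitrary endpoints, if $\mathcal F(\tau,\gamma)<\infty$, then the curve (8) is admissible, has second moment $Q_t\Lambda_tQ_t^\top$, and satisfies $\mathcal A(\rho,v)\le\mathcal F(\tau,\gamma)$.*

**Proof.** See Appendix B.2. ∎

**Theorem 7 (Concavity in the clocks).** *In case (E), the function*
$$\mathcal V(\tau)=\min_{\gamma\ \rm aligned}\Big\{4\varepsilon\,\mathrm{MI}(\gamma)+\sum_iV(\tau_i,c_i)\Big\}$$
*is permutation-invariant and concave on $(0,\infty)^d$.*

**Proof.** See Appendix B.3. ∎

Appendix B.4 deduces Theorem 2 and Corollary 4 from these results. Some assumption on the endpoints is necessary.

**Proposition 8 (Different generators).** *There are centered elliptical $\mu,\nu$ on $\mathbb R^2$, with $\mu$ Gaussian and $\Sigma_\mu=\Sigma_\nu$, such that $\mathrm{SB}_{{\rm IGW},\varepsilon}(\mu,\nu)<\inf\mathcal F$ for all sufficiently small $\varepsilon$.*

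**Proof.** See Appendix D. ∎

## 5. Conclusion and Discussion

For three nonparametric classes of endpoints, we reduced IGW-SB to classical entropic transport with one clock per principal axis. Among elliptical families, formula (1) characterizes the Gaussian.

We do not know whether the noise threshold in case (I) is necessary, or when the minimizer of $\mathcal F$ is unique up to symmetry. General non-centered Gaussians in dimension $d\ge2$ are also not covered. Proposition 8 shows that a solution for all endpoints must allow curves other than (8).

## Appendix A. Preliminaries

We use the following standard facts.

**(A1) Chain rule** (Ambrosio et al., 2008, Chapter 10). Let $(\eta,u)$ solve the continuity equation in $\mathcal P_2(\mathbb R^d)$, with $\mathcal H(\eta_0)<\infty$ and $u,\nabla\log\eta\in L^2(d\eta_t\,dt)$. Then $\mathcal H(\eta_1)-\mathcal H(\eta_0)=\int_0^1\!\int\langle u_t,\nabla\log\eta_t\rangle\,d\eta_t\,dt$.

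**(A2) Superposition** (Trevisan, 2016, Theorem 2.5). Let $\eta_t$ be a weakly continuous probability solution of a Fokker–Planck equation whose coefficients lie in $L^1(d\eta_t\,dt)$. Then $\eta_t$ is the marginal flow of a weak solution of the corresponding SDE. The diffusion coefficient may vanish.

**(A3) Girsanov bound** (see Léonard, 2012). Let $S_t$ be deterministic, continuous and positive definite. Let $P$ be the law of a weak solution of $dZ=b\,dt+\sqrt\varepsilon S_t^{-1}dW$. Let $\hat P$ have the same initial law and diffusion coefficient, and a drift $\hat b$ that is linear in $(Z_0,Z_t)$ with deterministic $L^2$ coefficients. Then $2\varepsilon\,\mathrm{KL}(P\|\hat P)\le\mathbb E_P\int_0^1|S_t(b-\hat b)|^2dt$.

**(A4) I–MMSE identity** (Guo et al., 2005; Palomar and Verdú, 2006). Let $U$ be square-integrable, and let $Y_i=\sqrt{\mathrm{snr}_i}\,U_i+\xi_i$ with independent standard Gaussian noise. Then $\partial\,\mathrm{MI}(U;Y)/\partial\,\mathrm{snr}_i=\frac12\mathbb E\operatorname{Var}(U_i\mid Y)$.

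**(A5) Entropic plans** (Léonard, 2014; Nutz, 2021). Between absolutely continuous laws in $\mathcal P_2(\mathbb R^d)$, the entropic plan with weights $\beta$ exists and is unique. It is the only coupling with a density of the form $f(z)\tilde f(z')\exp(\sum_i\beta_iz_iz_i')$. Moreover, for any probability measure $M$ on $\mathbb R^{2d}$,
$$\min_{\gamma\in\Pi(\eta,\eta')}\mathrm{KL}(\gamma\|M)=\sup_{\varphi,\psi\in C_b}\Big\{\int\varphi\,d\eta+\int\psi\,d\eta'-\log\int e^{\varphi(z)+\psi(z')}dM\Big\}.$$

## Appendix B. Proofs

The proofs use Lemmas 9–13 of Appendix C, which do not depend on this appendix. For $w>-\pi^2/s^2$, put
$$h(s,w,c)=\frac{4\,(n_w'(s)-c)}{n_w(s)}-2\varepsilon+2\varepsilon\log\big(\varepsilon n_w(s)\big)-\Big(2w+\frac{\varepsilon^2}4\Big)s.$$
By Lemma 9, $V(\tau,c)=\max_wh(\tau,w,c)$. Write $n=n_w(s)$. Since $n'^2-wn^2=1$,
$$\partial_sh=-\frac4{n^2}+\frac{4n'}{n}\Big(\frac cn+\frac\varepsilon2\Big)-2w-\frac{\varepsilon^2}4.\tag{11}$$

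### B.1. Proof of Theorem 5

**A diffusion for the shape.** Take $(\eta,u,S)$ from Lemma 11 and put $D=S^{-2}$. The matrix $S_t$ has eigenvalues $\lambda_i(t)$, which are bounded above and away from zero. Since the action is finite, $\nabla\log\eta\in L^2(d\eta_t\,dt)$. Define
$$r_t(z)=u_t(z)+\tfrac\varepsilon2D_t\big(\nabla\log\eta_t(z)+z\big).$$
Integration by parts gives $\int\nabla\log\eta_t\,z^\top d\eta_t=-I$, so $\int r_tz^\top d\eta_t=0$. By (A2), there is a process with $Z_t\sim\eta_t$ and
$$dZ_t=\big(r_t(Z_t)-\tfrac\varepsilon2D_tZ_t\big)dt+\sqrt\varepsilon\,S_t^{-1}dW_t.$$
We write $r_t$ for $r_t(Z_t)$, and let $\gamma$ be the law of $(Z_0,Z_1)$. Expanding $|Sr|^2$ and using (A1) turns (19) into
$$\mathcal A=\int_0^1\Big[\|\dot S\|^2+\frac{\varepsilon^2}4\operatorname{tr}D+2\,\mathbb E|Sr|^2\Big]dt-2\varepsilon\big(\Delta(\nu)-\Delta(\mu)\big).\tag{12}$$

**Splitting the control.** Let $C_t=\mathbb E[Z_tZ_0^\top]$ and $\Gamma_t=I-C_t^\top C_t$. Then $\dot C=-\frac\varepsilon2DC+\mathbb E[rZ_0^\top]$. We have $\mathbb E[r_tZ_0^\top]=\mathbb E[r_t(Z_0-Z_t)^\top]$ and $\mathbb E|Z_t-Z_0|^2=O(t)$. By Cauchy–Schwarz, the integral of this term over $[0,t]$ is $o(t)$. Hence
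$$C_t=I-\tfrac\varepsilon2tD_0+o(t).\tag{13}$$
For $t>0$, the pair $(Z_0,Z_t)$ has a density by (A3), so $\Gamma_t$ is positive definite. With (13), this gives $\Gamma_t\succeq ktI$ on $[0,1]$ for some $k>0$.

The residual $\bar Z_t=Z_0-C_t^\top Z_t$ has second moment $\Gamma_t$. Put $B=\mathbb E[r\bar Z^\top]\Gamma^{-1}$. Then
$$\dot C=-\tfrac\varepsilon2DC+B\Gamma,\qquad\mathbb E|Sr|^2=\underbrace{\mathbb E|S(r-B\bar Z)|^2}_{\rm(a)}+\underbrace{\operatorname{tr}(SB\Gamma B^\top S)}_{\rm(b)}.\tag{14}$$
In particular $\int_0^1t\|B_t\|^2dt<\infty$, so $\int_\delta^1\|B_t\|\,dt=O(\sqrt{\log(1/\delta)})$.

**Bounding (a).** Apply (A3) with the reference drift
$$-\tfrac\varepsilon2D_tZ_t+\mathbf 1_{t>\delta}\,B_t(Z_0-C_t^\top Z_t).$$
Under the reference law, $Z_t$ given $Z_0$ has law $\mathcal N(\Phi_tZ_0,\Psi_t)$. For $t>\delta$, with $F=\frac\varepsilon2D+BC^\top$,
$$\dot\Phi=-F\Phi+B,\qquad\dot\Psi=-F\Psi-\Psi F^\top+\varepsilon D.$$
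By (14), the pair $(C,I-CC^\top)$ solves the same linear equations. The two solutions differ by $O(\delta)$ at time $\delta$. By Grönwall's inequality, they differ at time $1$ by at most $\delta\exp(O(\sqrt{\log(1/\delta)}))$, which tends to $0$.

The relative entropy of the path laws is at least that of the endpoint laws, which equals
$$\mathrm{MI}(\gamma)+\mathcal H(\eta_1)+\tfrac12\log\det(2\pi\Psi_1)+\tfrac12\mathbb E\big|\Psi_1^{-1/2}(Z_1-\Phi_1Z_0)\big|^2.$$
Letting $\delta\to0$ gives
$$2\int_0^1{\rm(a)}\,dt\ge4\varepsilon\big(\mathrm{MI}(\gamma)+\Delta(\nu)\big)+2\varepsilon\sum_i\log(1-c_i^2).\tag{15}$$

**Defining the clocks.** Take a measurable singular value decomposition $C_t=\sum_i\sigma_ip_iq_i^\top$ with ordered singular values. These are absolutely continuous, and $\sigma_i(1)=c_i$. Define
$$s_i(t)=\int_0^tp_i^\top Dp_i,\qquad\tau_i=s_i(1).$$
By Schur's theorem on diagonal entries, $(\dot s_i)_i\prec(\lambda_i^{-2})_i$ for almost every $t$. The latter vector is ordered in the same way at all times. Integrating the partial-sum inequalities therefore gives $\tau\prec T$.

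Consider an interior time at which $C$ and all $\sigma_i$ are differentiable. Ordered functions that touch have equal derivatives. By first-order perturbation theory, the compression of $\frac d{dt}(CC^\top)$ to each eigenspace of $CC^\top$ is thus scalar. It follows that $\dot\sigma_i=p_i^\top\dot Cq_i$ if $\sigma_i>0$. If $\sigma_i=0$, then $\dot\sigma_i=0$. In both cases, (14) and Cauchy–Schwarz give, almost everywhere,
$$\big|\dot\sigma_i+\tfrac\varepsilon2\dot s_i\sigma_i\big|\le(1-\sigma_i^2)\,|p_i^\top Bq_i|\le(1-\sigma_i^2)\sqrt{\dot s_i}\,|SBq_i|.\tag{16}$$

**Bounding (b).** Fix $i$ and $w>-\pi^2/\tau_i^2$, and let
$$f(s,\sigma)=h(s,w,\sigma)-\tfrac{\varepsilon^2}4s-2\varepsilon\log(1-\sigma^2).$$
Then $\partial_\sigma f=-4/n+4\varepsilon\sigma/(1-\sigma^2)$. Together with (11), this gives the identity
$$\partial_sf-\frac\varepsilon2\sigma\,\partial_\sigma f+\frac{1-\sigma^2}8(\partial_\sigma f)^2=-2\Big(\frac{n'-\sigma}n-\frac\varepsilon2\Big)^2\le0.$$
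Using (16) and $xy\le x^2/8+2y^2$, we obtain
$$\frac d{dt}f(s_i,\sigma_i)\le2(1-\sigma_i^2)|SBq_i|^2.$$

As $t\to0$, (13) shows that $(1-\sigma_i^2)/(\varepsilon t)$ converges to an eigenvalue of $D_0$, and also that it equals $p_i^\top Dp_i+o(1)$. Hence $1-\sigma_i^2\sim\varepsilon s_i$, which implies $f(s_i,\sigma_i)\to0$. We integrate in time, maximize over $w$ for each $i$, and sum:
$$2\int_0^1{\rm(b)}\,dt\ge\sum_i\Big[V(\tau_i,c_i)-\frac{\varepsilon^2}4\tau_i-2\varepsilon\log(1-c_i^2)\Big].\tag{17}$$

Finally, $\sum_i\tau_i=\int_0^1\operatorname{tr}D\,dt$, and $\|\dot S\|^2\ge\sum_i\dot\lambda_i^2$ by the Hoffman–Wielandt inequality. Substituting (15) and (17) into (12) proves (10). ∎

### B.2. Proof of Lemma 6

We omit the coordinate index where possible and write $\bar s=\tau-s$. Let $\alpha$ be the coefficient of $\xi_i$ in (7). Equation (4) and the addition formula $n(\tau)=n(s)n'(\bar s)+n'(s)n(\bar s)$ give
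$$\mathbb EZ_{t,i}^2=\frac{n(s)^2+n(\bar s)^2+2n'(\tau)n(s)n(\bar s)}{n(\tau)^2}=1,\qquad\mathbb E[Z_{t,i}Z_i']=n'(\bar s)-\tfrac\varepsilon2n(\bar s).$$
Moments between distinct coordinates vanish because $\gamma$ is aligned. Thus $\mathbb E[Z_tZ_t^\top]=I$ and $\mathbb E[\dot Z_tZ_t^\top]=0$ for $0<t<1$.

As for any stochastic interpolant (Albergo et al., 2023), $\eta_t=\mathrm{Law}(Z_t)$ solves the continuity equation with velocity $u_t=\mathbb E[\dot Z_t\mid Z_t]$, and $\partial_i\log\eta_t=-\mathbb E[\xi_i\mid Z_t]/\alpha$. Set
$$Y_i^+=\frac{Z_i'-n'(\bar s)Z_{t,i}}{n(\bar s)},\qquad Y_i^-=\frac{Z_i-n'(s)Z_{t,i}}{n(s)}.$$
Differentiating (7) shows that $Y_i^\pm=\pm\lambda_i^2\dot Z_{t,i}-\varepsilon\xi_i/(2\alpha)$. Therefore
$$2\lambda_i^2u_{t,i}^2+\frac{\varepsilon^2}{2\lambda_i^2}(\partial_i\log\eta_t)^2=\dot s_i\Big(\mathbb E[Y_i^+\mid Z_t]^2+\mathbb E[Y_i^-\mid Z_t]^2\Big).\tag{18}$$

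The moments above give $\mathbb E(Y_i^+)^2=-w+\varepsilon n'(\bar s)/n(\bar s)$. Conditioning also on $Z$ and using Jensen's inequality,
$$\mathbb E\big[\mathbb E[Y_i^+\mid Z_t]^2\big]\le-w+\varepsilon\frac{n'(\bar s)}{n(\bar s)}-\frac{\mathbb E\operatorname{Var}(Z_i'\mid Z,Z_t)}{n(\bar s)^2}.$$
Given $Z$, the vector $Z_t$ is a Gaussian observation of $Z'$ with
$$\mathrm{snr}_i=\frac{n(s)}{\varepsilon\,n(\tau)\,n(\bar s)},\qquad\frac{d\,\mathrm{snr}_i}{ds}=\frac1{\varepsilon\,n(\bar s)^2}.$$
By (A4), the variance terms, integrated against $ds_i$ up to time $t<1$ and summed over $i$, equal $2\varepsilon\,\mathrm{MI}(Z';Z_t\mid Z)$.

The conditional differential entropy of $Z'$ given $Z$ is $-\mathcal H(\eta_\nu)-\mathrm{MI}(\gamma)$. Adding independent noise does not decrease differential entropy, so
$$\mathrm{MI}(Z';Z_t\mid Z)\ge\tfrac12\sum_i\log\mathrm{snr}_i-\Delta(\nu)-\mathrm{MI}(\gamma).$$
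It follows that
$$\sum_i\int_0^t\mathbb E\big[\mathbb E[Y_i^+\mid Z_\cdot]^2\big]\,ds_i\le2\varepsilon\big(\Delta(\nu)+\mathrm{MI}(\gamma)\big)+\sum_i\Big[\varepsilon\log\frac{\varepsilon\,n_i(\tau_i)^2}{n_i(s_i)}-w_is_i\Big].$$
Let $t\to1$. The same bound holds for $Y^-$ by time reversal, with $\mu$ in place of $\nu$.

By (18), $u$ has finite kinetic energy. Apply Lemma 11 with $G_t=Q_t\Lambda_t^{1/2}$, so that $S_t=\Lambda_t$. Adding the two bounds and using $\int_0^1\dot\lambda_i^2=R_{a_i,b_i}(\tau_i)$ gives $\mathcal A\le\mathcal F(\tau,\gamma)$. ∎

### B.3. Proof of Theorem 7

Permutation invariance follows from the symmetry of $\zeta$. We first prove concavity with $w$ held fixed, and then let $w$ vary.

**Fixed $w$.** Let $w\in(0,\infty)^d$ and $\omega_i=\sqrt{w_i}$. Consider independent stationary Ornstein–Uhlenbeck processes $dU_i=-\omega_iU_i\,ds+\sqrt\varepsilon\,dW_i$ with joint invariant law $m$. Let $M_\tau$ be the joint law of $(U_i(0))_i$ and $(U_i(\tau_i))_i$. Its transition operator is $P_\tau=\exp(-\sum_i\tau_iN_i)$. Here the $N_i$ are nonnegative self-adjoint operators on $L^2(m)$, all diagonal in the Hermite basis.

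Mehler's formula gives
$$-\log M_\tau(z,z')=\sum_i\Big[\frac{(n_i'+\omega_in_i)(z_i^2+z_i'^2)-2z_iz_i'}{2\varepsilon n_i}+\frac12\log n_i-\frac{\omega_i\tau_i}2\Big]+\text{const},$$
where $n_i=n_{w_i}(\tau_i)$ and the constant does not depend on $\tau$. Consequently
$$K_w(\tau):=\min_{\gamma\in\Pi(\zeta,\zeta)}\Big\{4\varepsilon\,\mathrm{MI}(\gamma)+\sum_ih\Big(\tau_i,w_i,\int z_iz_i'\,d\gamma\Big)\Big\}$$
differs from $4\varepsilon\min_\gamma\mathrm{KL}(\gamma\|M_\tau)$ by an affine function of $\tau$. The dual objective in (A5) is concave and symmetric in $(\varphi,\psi)$, so we may take $\varphi=\psi$:
$$\min_{\gamma\in\Pi(\zeta,\zeta)}\mathrm{KL}(\gamma\|M_\tau)=2\sup_{\varphi\in C_b}\Big\{\int\varphi\,d\zeta-\log\|P_{\tau/2}\,e^\varphi\|_{L^2(m)}\Big\}.$$

We claim that $\log\|P_{\tau/2}e^\varphi\|$ is jointly convex in $(\tau,\varphi)$. Interpolate affinely between $(\tau^0,\varphi^0)$ and $(\tau^1,\varphi^1)$ with a complex parameter $\theta$. The map $\theta\mapsto P_{\tau^\theta/2}e^{\varphi^\theta}\in L^2(m)$ is bounded and continuous on $0\le\operatorname{Re}\theta\le1$, and analytic inside.

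On the line $\operatorname{Re}\theta=j\in\{0,1\}$, the operator $P_{\tau^\theta/2}$ is a unitary operator times $P_{\tau^j/2}$. Since $P_{\tau^j/2}$ has a positive kernel, $|P_{\tau^j/2}e^{\varphi^\theta}|\le P_{\tau^j/2}e^{\varphi^j}$ pointwise. The three-lines theorem now proves the claim. A partial supremum of a jointly concave function is concave, so $K_w$ is concave.

**Supergradients of $K_w$.** For scalars $w,\beta>0$, let $\Theta(w,\beta)$ be the solution $s$ of $\varepsilon n_w(s)=1/\beta$. It decreases in each argument.

Given a weight vector $\beta$, let $c_i\geq0$ be the diagonal cross-moments of the entropic plan in $\Pi(\zeta,\zeta)$, and put $\hat w_i=\varepsilon^2[(\beta_ic_i+\frac12)^2-\beta_i^2]$. This plan attains the minimum in $K_w$ at the point $x$ with $x_i=\Theta(w_i,\beta_i)$. Freezing the plan gives a smooth function that touches $K_w$ from above at $x$. Its gradient $y$ is therefore a supergradient of $K_w$. By (11),
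$$y_i=2\hat w_i-\frac{\varepsilon^2}4-2\Big(\sqrt{w_i+\varepsilon^2\beta_i^2}-\sqrt{\hat w_i+\varepsilon^2\beta_i^2}\Big)^2.$$

**Varying $w$.** Take two clock vectors $\tau,\tilde\tau$ and minimizers in the definition of $\mathcal V$. Let $(w,\beta)$ and $(\tilde w,\tilde\beta)$ be their parameters from (4) and (5). By Lemma 12, the minimizers are the entropic plans with weights $\beta$ and $\tilde\beta$. By (20), their vectors $\hat w$ are $w$ and $\tilde w$. By Lemma 13, all entries of these vectors are at least $\varepsilon^2/4$.

Set $w_i^\circ=w_i$ if $\beta_i\le\tilde\beta_i$, and $w_i^\circ=\tilde w_i$ otherwise. The previous step, applied to $K_{w^\circ}$ with weights $\beta$ and $\tilde\beta$, gives points $x,\tilde x$ and supergradients $y,\tilde y$. By concavity, $\langle x-\tilde x,y-\tilde y\rangle\le0$.

If $\beta_i\le\tilde\beta_i$, then $x_i=\tau_i\ge\tilde x_i$ and $y_i-\tilde y_i\ge2(w_i-\tilde w_i)$. Hence
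$$\begin{aligned}\tfrac12(x_i-\tilde x_i)(y_i-\tilde y_i)&\ge(\tau_i-\tilde\tau_i)(w_i-\tilde w_i)+\big(\Theta(\tilde w_i,\tilde\beta_i)-\Theta(w_i,\tilde\beta_i)\big)(w_i-\tilde w_i)\\&\ge(\tau_i-\tilde\tau_i)(w_i-\tilde w_i).\end{aligned}$$
The other case is symmetric. Summing over $i$ gives $\langle\tau-\tilde\tau,w-\tilde w\rangle\le0$.

Since $V$ is smooth on $(0,\infty)\times[0,1]$, the function $\mathcal V$ is Lipschitz on any compact segment. Let $e$ be the direction of the segment. Wherever the restriction of $\mathcal V$ is differentiable, freezing a minimizer and using (20) shows that its derivative is $\sum_i(2w_i-\varepsilon^2/4)e_i$. By the preceding inequality, this derivative is nonincreasing along the segment. Thus $\mathcal V$ is concave. ∎

### B.4. Proofs of Theorem 2 and Corollary 4

By Lemmas 6 and 12, $\mathcal F$ attains a finite minimum, and $\mathrm{SB}_{{\rm IGW},\varepsilon}\le\min\mathcal F$.

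For the reverse inequality, take a competitor of finite action and let $T,\tau,\gamma$ be given by Theorem 5. By Lemma 12, we may take $\gamma$ to be aligned. By Lemma 10, $\int_0^1\dot\lambda_i^2\ge R_{a_i,b_i}(T_i)$.

**Case (L).** Here $\tau=T$, so $\mathcal A\ge\mathcal F(T,\gamma)$.

**Case (E).** Theorem 7 and $\tau\prec T$ give $\mathcal V(\tau)\ge\mathcal V(T)$. Hence $\mathcal A\ge\min_{\gamma'}\mathcal F(T,\gamma')$.

**Case (I).** Put $R=R_{a,b}$, $\tau_*=1/(ab)$ and $R_*(s)=R(\min(s,\tau_*))$. By Lemma 10, $R_*$ is convex and $R_*\le R$. Therefore
$$\sum_iR(T_i)\ge\sum_iR_*(T_i)\ge\sum_iR_*(\tau_i).$$
For $s\ge\tau_*$, we have $x:=\varepsilon s/\sqrt8\ge5/(2\sqrt8)>\log(1+\sqrt2)$. At $w=\varepsilon^2/8$, the left side of (4) is then $\cosh x-\sqrt2\sinh x<0$. By Lemma 9, the root of (4) exceeds $\varepsilon^2/8$ for every $c\in[0,1]$. Thus $V(\cdot,c)$ increases on $[\tau_*,\infty)$.

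It follows that $\mathcal A\ge\mathcal F\big((\min(\tau_i,\tau_*))_i,\gamma\big)$. The same monotonicity shows that minimizers of $\mathcal F$ have $\tau_i\le\tau_*$, that is, $\kappa_i\ge1$.

**Properties of minimizers.** We have proved the value formula, and Lemma 6 gives property 1. Property 2 is part of Lemma 12. By (20) and Lemma 10, stationarity of $\mathcal F$ in $\tau_i$ reads
$$a_i^2b_i^2(\kappa_i^2-1)=\chi_i\,\varepsilon^2/4.$$
This is (9). Lemma 13 gives property 4. In case (E), we then have $\kappa_i^2>1$ and $\kappa_i>-1$, so $\kappa_i>1$.

**The converse.** For an optimal bridge, all the inequalities above are equalities. By Lemma 10, $\lambda_i$ is the curve (2) with clock $T_i$. In cases (L) and (E), $T$ is the clock vector of a minimizer of $\mathcal F$. In case (I), equality forces all $T_i\le\tau_*$. Strict convexity of $R$ on $(0,\tau_*]$ then makes $\tau$ a permutation of $T$, and relabeling coordinates gives the same conclusion. ∎

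**Proof of Corollary 4.** The whitenings are $\mathcal N(\pm p,1-p^2)$ and $\mathcal N(\pm q,1-q^2)$, and $\Delta(\mu)+\Delta(\nu)=-\log k$. A coupling with correlation coefficient $\varrho$ has $c\le pq+k|\varrho|$ and $\mathrm{MI}\ge-\frac12\log(1-\varrho^2)$. The Gaussian coupling with means $p,q$ and correlation $|\varrho|$ attains both bounds. Since $V$ decreases in $c$, the claims follow from case (L) and (7). ∎

## Appendix C. Auxiliary Lemmas

**Lemma 9 (The function $V$).** *For $\tau>0$ and $c\in[0,1]$, the ratio $(n_w'(\tau)-c)/n_w(\tau)$ increases strictly from $-\infty$ to $\infty$ on $w>-\pi^2/\tau^2$. Hence (4) has a unique root there. The function $V$ is smooth, $V(\tau,c)=\max_wh(\tau,w,c)$, and*
$$w=\varepsilon^2\big[(\beta c+\tfrac12)^2-\beta^2\big],\qquad\partial_cV=-4\varepsilon\beta,\qquad\partial_\tau V=2w-\frac{\varepsilon^2}4=\frac{\varepsilon^2}4\chi.\tag{20}$$

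**Proof.** Write $n=n_w(\tau)=\tau\prod_{k\ge1}(1+w\tau^2/(k\pi)^2)$. This product shows that $n$ and $n'/n$ have positive $w$-derivatives. The first claim follows, and the implicit function theorem gives smoothness. Since $\partial_wn'=\tau n/2$,
$$\partial_wh=\frac{4\,\partial_wn}{n^2}\Big(c-n'+\frac\varepsilon2n\Big).$$
So the root of (4) maximizes $h$, and there $h=V$. The derivatives of $V$ are those of $h$ at the root. Now (20) follows from (4), (11) and $w=(n'^2-1)/n^2$. ∎

**Lemma 10 (The function $R$).** *Every positive $\lambda\in H^1(0,1)$ from $a$ to $b$ with $\int_0^1\lambda^{-2}=\tau$ satisfies $\int_0^1\dot\lambda^2\ge R_{a,b}(\tau)$. Equality holds exactly for the curve (2). Also $R_{a,b}'=-a^2b^2(\kappa^2-1)$. In particular, $R_{a,b}$ is strictly convex on $(0,1/(ab)]$ and has its unique global minimum at $1/(ab)$.*

**Proof.** For the curve (2), the substitution $x=tb/((1-t)a)$ gives
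$$ab\tau=\vartheta(\kappa):=\int_0^\infty\frac{dx}{1+2\kappa x+x^2}.$$
The function $\vartheta$ decreases from $\infty$ to $0$ on $(-1,\infty)$. It satisfies $\vartheta(1)=1$ and $(\kappa^2-1)\vartheta'+\kappa\vartheta=1$, which gives the formula for $R'_{a,b}$. The curve (2) also satisfies
$$\dot\lambda^2=a^2+b^2-2ab\kappa+a^2b^2(\kappa^2-1)\lambda^{-2},$$
so its energy is $R_{a,b}(\tau)$.

If $\kappa\ge1$, the curve (2) solves the Euler–Lagrange equation of the strictly convex functional $\int_0^1[\dot\lambda^2+a^2b^2(\kappa^2-1)\lambda^{-2}]$. It is therefore the unique minimizer.

If $\kappa=\cos\phi$ with $0<\phi<\pi$, put $\ell=ab\sin\phi$, so that $\ell\tau=\phi$. For any competitor $\lambda$, the planar curve $\lambda(t)\exp(\mathrm i\ell\int_0^t\lambda^{-2})$ joins $a$ to $be^{\mathrm i\phi}$. Its energy is $\int_0^1\dot\lambda^2+\ell^2\tau$. This is at least $a^2+b^2-2ab\kappa$, with equality only for the constant-speed segment, whose modulus is (2).

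Finally, without the clock constraint, the energy is minimized only by the affine curve, for which $\kappa=1$. ∎

**Lemma 11 (Whitening a curve).** *Let $G_t$ be an $H^1$ curve of invertible matrices. Let $(\eta,u)$ be admissible, with $\Sigma_{\eta_t}=I$ and $\int u_tz^\top d\eta_t=0$ for almost every $t$. Then $\rho_t=(G_t)_\#\eta_t$ and $v_t(G_tz)=\dot G_tz+G_tu_t(z)$ form an admissible pair. With $S=G^\top G$, we have $g_\rho(v,v)=\|\dot S\|^2+2\int|Su|^2d\eta$ and*
$$\mathcal A=\int_0^1\Big[\|\dot S\|^2-\frac{\varepsilon^2}4\operatorname{tr}S^{-2}+\int\Big(2|Su|^2+\frac{\varepsilon^2}2|S^{-1}\nabla\log\eta|^2\Big)d\eta\Big]dt.\tag{19}$$
*Every admissible pair arises in this way.*

**Proof.** The continuity equation transforms by a linear change of variables. We have $\Sigma_\rho=GG^\top$ and $A=\dot GG^\top$. The cross term between $\dot Gz$ and $Gu$ vanishes, so
$$g_\rho(v,v)=2\|G^\top\dot G\|^2+2\operatorname{tr}\big((G^\top\dot G)^2\big)+2\int|Su|^2d\eta.$$
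The first two terms sum to $\|\dot S\|^2$. Also $J(\rho)=G^{-\top}J(\eta)G^{-1}$, so $\operatorname{tr}(\Sigma_\rho^{-1}J(\rho))=\operatorname{tr}(S^{-2}J(\eta))$. This proves (19).

Conversely, an admissible pair has $\dot\Sigma=A+A^\top$ with $A\in L^2(0,1)$. Solve $\dot G=A\Sigma^{-1}G$ with $G_0=\Sigma_0^{1/2}$. Then $GG^\top=\Sigma$, because both sides solve the same linear ODE. Take $\eta=(G^{-1})_\#\rho$ and $u(z)=G^{-1}(v(Gz)-\dot Gz)$. ∎

**Lemma 12 (Static minimizers).** *Assume (E), (L) or (I).*

1. *Any coupling of whitenings of $\mu$ and $\nu$ can be turned into an aligned coupling with the same mutual information. Its $c_i$ are the singular values of the original cross-moment matrix, in any prescribed order.*
2. *The functions $\mathcal F(\tau,\cdot)$ and $\mathcal F$ attain finite minima.*
3. *Every minimizer of $\mathcal F(\tau,\cdot)$ is the entropic plan with the weights $\beta$ of (5).*

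**Proof.** (1) Apply the two orthogonal factors of a singular value decomposition to the two variables. In case (E), both marginals remain $\zeta$. In the other cases, every orthogonal frame is allowed in Definition 1.

(2) Part 1, applied to a product coupling, gives finiteness. Aligned couplings, together with their frames, form a compact set for weak convergence. Second moments are uniformly integrable on this set, so the $c_i$ are continuous. Mutual information is lower semicontinuous. For coercivity in $\tau$, note that $\max_t\lambda\ge\tau^{-1/2}$ gives $R_{a,b}(\tau)\ge(\tau^{-1/2}-a)_+^2$, while
$$V(\tau,c)\ge h(\tau,\varepsilon^2/4,1)\ge\tfrac{\varepsilon^2}4\tau-2\varepsilon+2\varepsilon\log(1-e^{-\varepsilon\tau}).$$
Their sum tends to $\infty$ as $\tau\to0$ or $\tau\to\infty$, uniformly in $c$.

(3) Let $\gamma$ be a minimizer. Let $\gamma'$ have the same marginals, finite mutual information and diagonal cross-moments $c_i'$. Write $C$ for the cross-moment matrix of $(1-\delta)\gamma+\delta\gamma'$.

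Order the indices by $c_i$, breaking ties by $\beta_i$, and list the singular values $\sigma_i$ of $C$ in the same order. For a large fixed $L$, the vector $\beta+Lc$ also has this order. Von Neumann's trace inequality gives $\sum_i(\beta_i+Lc_i)(\sigma_i-C_{ii})\ge0$. Moreover, $|\sigma-c|=O(\delta)$ and
$$2\sum_ic_i(\sigma_i-C_{ii})=\|C-\operatorname{diag}c\|^2-|\sigma-c|^2=O(\delta^2).$$
Hence $\sum_i\beta_i\sigma_i\ge\sum_i\beta_iC_{ii}-O(\delta^2)$. Align the mixture by part 1. Minimality of $\gamma$, convexity of $\mathrm{MI}$ for fixed marginals, and (20) give
$$0\le4\varepsilon\delta\Big[\mathrm{MI}(\gamma')-\mathrm{MI}(\gamma)-\sum_i\beta_i(c_i'-c_i)\Big]+O(\delta^2).$$
Divide by $\delta$ and let $\delta\to0$. ∎

**Lemma 13 (Self-transport plans).** *Let $\zeta$ be as in case (E). Let $(Z,Z')$ follow the entropic plan in $\Pi(\zeta,\zeta)$ with weights $\beta$, and put $c_i=\mathbb E[Z_iZ_i']$. Then $c_i\ge\beta_i(1-c_i^2)$. Equality holds for every $i$ if $\zeta$ is Gaussian, and for no $i$ otherwise.*

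**Proof.** By (A5) and symmetry, the plan has a density of the form
$$k(z)k(z')\exp\Big(\tfrac12\sum_i\beta_i(z_i+z_i')^2\Big).$$
Let $Y_i=Z_i+Z_i'+\beta_i^{-1/2}\xi_i$ with independent standard Gaussian noise. Given $Y=y$, the vectors $Z$ and $Z'$ are independent, each with density $k(z)\exp(\sum_i\beta_iy_iz_i)/L(y)$. The normalizer $L$ is finite almost everywhere, and hence everywhere by convexity.

Put $m_i=\mathbb E[Z_i\mid Y]$. Then $\mathbb Em_i^2=c_i$ and $\mathbb E[m_iY_i]=1+c_i$. By Cauchy–Schwarz,
$$(1+c_i)^2\le c_i\,(2+2c_i+1/\beta_i),$$
which rearranges to the claimed inequality.

If equality holds, then $\partial_i\log L(y)=\beta_im_i(y)$ is a positive multiple of $y_i$. By uniqueness of Laplace transforms, $k$ is a Gaussian function of $z_i$ times a function of the other coordinates. So $Z_i$ is Gaussian. The characteristic function of $\zeta$ is radial, so $\zeta$ is Gaussian.

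Conversely, let $\zeta$ be Gaussian. The Gaussian coupling with $c_i=\beta_i(1-c_i^2)$ has the form in (A5), so it is the entropic plan. ∎

## Appendix D. Endpoints with Different Generators

We prove Proposition 8. On $\mathbb R^2$, let
$$\zeta=\mathcal N(0,I),\qquad\zeta'=\tfrac12\mathcal N(0,\tfrac12I)+\tfrac12\mathcal N(0,\tfrac32I).$$
Let $\mu$ and $\nu$ be their images under $\operatorname{diag}(\sqrt\delta,1)$, where $0<\delta<1/3$. Let $\cos\theta$ be the largest correlation of a coupling of the one-dimensional marginals of $\zeta$ and $\zeta'$. These marginals differ, so $0<\theta\le\pi/2$.

**Lower bound on $\mathcal F$.** By Lemmas 6 and 11, whenever $\mathcal F(\tau,\gamma)$ is finite,
$$\mathcal F(\tau,\gamma)\ge\int_0^1\big(\dot\lambda_2^2+2\lambda_2^2\|u_{t,2}\|_{L^2(\eta_t)}^2\big)dt.$$
By (A2) with zero diffusion, the second whitened coordinate lifts to a curve on the unit sphere of an $L^2$ space, with speed $\|u_{t,2}\|_{L^2(\eta_t)}$. Its arc length $\ell(t)$ satisfies $\ell(1)\ge\theta$.

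The planar curve $\lambda_2(t)\exp(\mathrm i\sqrt2\,\theta\,\ell(t)/\ell(1))$ joins $1$ to $e^{\mathrm i\sqrt2\theta}$, and its energy is at most the integral above. Thus, for all $\delta$ and $\varepsilon$,
$$\inf\mathcal F\ge4\sin^2(\theta/\sqrt2)>2\sin^2\theta.\tag{21}$$
The last inequality follows from strict concavity of the sine.

**A cheaper curve.** For small $\iota>0$, each generator is the convolution of another law with $\mathcal N(0,\iota I)$. Couple those two laws so as to maximize the correlation of their second coordinates, and add independent noises. This gives a coupling $(Z,Z')$ of $\zeta$ and $\zeta'$ with finite Fisher information on $\mathbb R^4$. Its correlation $c=\mathbb E[Z_2Z_2']$ tends to $\cos\theta$ as $\iota\to0$.

Let $Y\in\mathbb R^4$ be a whitening of $(Z,Z')$. Consider $X_t=L_tY$, where $L_t$ is a continuous, piecewise smooth path of $2\times4$ matrices of rank two. The laws of $X_t$ have bounded IGW Fisher information. With $v_t=\mathbb E[\dot X_t\mid X_t]$, Jensen's inequality gives
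$$g_{\rho_t}(v_t,v_t)\le2\|L^\top\dot L\|^2+2\operatorname{tr}\big((L^\top\dot L)^2\big)=\Big\|\frac d{dt}(L^\top L)\Big\|^2.$$
Follow the path
$$(\sqrt\delta Z_1,Z_2)\to(\sqrt\delta Z_2',Z_2)\to(Z_2',\sqrt\delta Z_2)\to(Z_2',\sqrt\delta Z_1'),$$
and then rotate by a right angle to reach $\nu$.

Run the first and third legs linearly, in time $\delta$ each. Their kinetic cost is $O(\delta)$. The rotation takes time $\delta$ and has no kinetic cost. On the middle leg, let the squares of the two coefficients vary affinely. Then $L^\top L$ moves at constant speed along a segment of squared length $(1-\delta)^2(2-2c^2)$. Therefore
$$\limsup_{\varepsilon\to0}\mathrm{SB}_{{\rm IGW},\varepsilon}(\mu,\nu)\le\frac{2-2c^2}{1-3\delta}+O(\delta).$$
For small $\iota$ and $\delta$, the right side is arbitrarily close to $2\sin^2\theta$. Comparison with (21) proves the proposition. ∎
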